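# Non-Adjacent Twins in Multi-Armed Bandits with Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with network interference and $k$ treatments, known regret bounds charge a unit of degree $d$ about $\sqrt{Tk^{d+1}}$. Jamshidi, Shahverdikondori and Kiyavash obtain a discount for *adjacent* units with identical neighborhoods. We ask what *non-adjacent* twins do, and find that they can make learning polynomially harder. We consider graphs in which every unit outside a set of hubs is adjacent only to hubs, and to at most $h$ of them. Suppose that the hubs form twin classes of size $m$, and that distinct classes share only a sufficiently small fraction of their neighbors. Then the minimax regret is $\tilde\Theta(\min\{T,\sqrt{Tk^{m+1}}\})$, so the class size replaces the degree in the exponent. In particular, graphs with one degree sequence realize every rate $\sqrt{Tk^2},\sqrt{Tk^3},\dots,\sqrt{Tk^{h+1}}$. The lower bound applies to every graph, through its complete bipartite subgraphs. For hubs of moderate degree, we show that regret can become sublinear long before any unit has tried most of its local configurations.

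## 1 Introduction

A learner assigns one of $k$ treatments to each of $N$ units in each of $T$ rounds. Under network interference, the reward of unit $i$ is an arbitrary function of its own treatment and the treatments of its $d_i$ neighbors in a known graph. It therefore has $k^{d_i+1}$ unknown means. Estimating all of them gives regret $\tilde O(\frac1N\sum_i\sqrt{Tk^{d_i+1}})$.

Jamshidi et al. (2025) refine this bound by pooling adjacent twins, which are units with the same closed neighborhood. A class of $m$ such units is charged as $\sqrt m$ units. Their algorithm first tries every local configuration, so it needs $T\ge k^{\Delta+1}$, where $\Delta$ is the maximum degree. In that range $\Delta\le\log_2T$, and their lower bound from doubly-independent sets is within a factor $\tilde O(\Delta^2)$ of the bound above. The degrees thus determine the minimax regret up to logarithmic factors.

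Networks with hubs lie outside that range. In a market, for example, each customer deals with a few sellers, while each seller has too many customers for its own reward to be learned. Twins in such a network are typically not adjacent. What do these twins do to the regret? Do the degrees still determine it?

We show that they do not. A customer's best treatment depends on the treatments of its sellers. To evaluate a configuration of the sellers, the learner must hold it long enough for the customers to adapt. If $m$ sellers are twins, all their customers see the same one of $k^m$ configurations, and these must be evaluated in turn. If the sellers overlap little, different customers of one seller see different configurations in the same round, and a sample of them is enough.

**Contributions**

- We give a policy with regret $\tilde O(\sqrt{Tk^{m+1}})$ when the hubs form groups of size at most $m$ with small overlap (Theorem 3.2). The best earlier bound that we know of is $\tilde O(\sqrt{Tk^{h+1}})$, where $h$ bounds the degrees of the other units.
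- We prove a lower bound for every graph and every horizon in terms of complete bipartite subgraphs (Theorem 4.1). It matches the upper bound when the groups are twin classes of size $m$. Consequently, two graphs with the same degrees can differ in minimax regret by a factor $\tilde\Theta(k^{(h-1)/2})$ (Corollary 4.4).
- The overlap condition requires hubs of polynomially large degree. We give a second bound that needs no such condition (Theorem 5.1). On a twin-free graph with hubs of degree $D$, it lowers the horizon needed for learning from $k^{h+1}$ to $\tilde O(k^2+k^{h+1}/D)$.

**Paper Outline** Section 2 fixes the model. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats hubs of moderate degree. Appendix A contains the proofs.

### 1.1 Related Work

Agarwal et al. (2024) introduced the model and proved a bound of $\tilde O(\sqrt{NTk^{\Delta+1}})$. The closest work is that of Jamshidi et al. (2025). If the hubs' own rewards are given up, their analysis yields $\tilde O(\sqrt{Tk^{h+1}})$ for the remaining units, as does the general semi-bandit bound of Kveton et al. (2015). Wang et al. (2026) allow units of large influence, but take binary treatments and linear rewards. Their minimax rate for a known graph is again a function of the degrees. Gleich et al. (2026) study unknown graphs. Russo and Proutiere (2023) combine a global arm with local arms, in a best-arm identification problem where all tasks agree on the best global arm.

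Several of our tools are borrowed. Guessing an optimal solution on a random sample comes from approximation schemes for dense problems (Arora et al., 1999), and the batchwise greedy completion follows Goldreich et al. (1998). Section 5 uses multilevel Monte Carlo (Giles, 2008) and the argument of Janson (1990). The lower bound uses moment matching, as in the estimation of non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011). Its two priors are a version of the dual polynomial for OR (Špalek, 2008), read as a pair of locally indistinguishable distributions (Bogdanov et al., 2016).

## 2 Problem Setup

Let $\mathcal G$ be a known graph on $[N]$, let $N(i)$ be the closed neighborhood of $i$, and let $k\ge2$. In round $t$ the learner chooses $A_t\in[k]^N$ and observes every unit's reward. The reward distribution of unit $i$ depends only on the treatments in $N(i)$. It is 1-sub-Gaussian with mean $\mu_i(A_t)\in[0,1]$. Draws are independent across units and rounds.

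**Definition 2.1 (Regret).** The regret of a policy is
$$\mathrm{Reg}_T=\frac1N\,\mathbb E\sum_{t=1}^T\Big(\max_A\sum_i\mu_i(A)-\sum_i\mu_i(A_t)\Big).$$
Its minimax value over instances on $\mathcal G$ is $\mathrm{Reg}^*_T(\mathcal G)$.

**Definition 2.2 (Hub Graph).** In an *$h$-hub graph*, the nodes are split into *hubs* $C$ and pairwise non-adjacent *leaves* $L$. Each leaf has between $1$ and $h$ neighbors, and each hub is adjacent to some leaf. Edges among hubs are arbitrary. Two hubs are *twins* if they are adjacent to the same leaves.

**Definition 2.3 (Overlap).** Let $P_1,\dots,P_M$ be a partition of the hubs into groups. Let $L_j$ be the set of leaves with a neighbor in $P_j$, and put $D=\max_j|L_j|$. The *overlap* and the *imbalance* of the partition are
$$\theta=\frac{\max\{1,\ \max_{j\ne j'}|L_j\cap L_{j'}|\}}{D},\qquad \rho=\Big\lceil \frac{MD}{\sum_j|L_j|}\Big\rceil .$$

For a hub assignment $z\in[k]^C$, let $f_i(z)$ be the largest mean that leaf $i$ can obtain by the choice of its own treatment. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $h$ and $\log(NkT)$.

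## 3 Upper Bound

Fix a partition into groups of size at most $m\le h$, and assume $T\ge k^{m+1}$. Write $\Sigma_j=[k]^{P_j}$ and $S_i=\{j:i\in L_j\}$.

Our policy, *Probe-and-Judge*, is optimistic about each pair $(j,a)$ with $a\in\Sigma_j$. It does not try to visit the joint configurations of different groups. A small random set of groups, the probes, reveals enough about their interactions to generate candidate assignments. A second random set, the judges, selects among the candidates.

**Blocks.** A *block of level $\ell\ge1$* holds the hub treatments fixed for $4^\ell$ rounds, during which each leaf runs UCB from scratch on its own $k$ treatments. Put $\iota=\log(16Nk^{h+1}T^4)$. The index of a treatment is $\min\{1,\hat\mu+\sqrt{2\iota/n}\}$ after $n\ge1$ pulls, and $1$ before the first pull. The leaf's *report* is the average of the indices it played.

We regard all rewards as drawn in advance. There is a separate supply for the $n$-th block of level $\ell$ in which leaf $i$ sees given neighbor treatments, for all $n\le2T$ and $4^\ell\le4T$. Let $g_i^\ell(z)$ be the report of the first such block with neighbor treatments given by $z$. This number is defined whether or not the block is played. Put $g_i^0=1$ and
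$$\epsilon_\ell=\min\{1,\ 8\sqrt{k\iota}\,2^{-\ell}\}.$$

**Lemma 3.1.** With probability at least $1-1/T$, the following holds for all $i,z,\ell$. We have $f_i(z)\le g_i^\ell(z)\le f_i(z)+\epsilon_\ell$. Moreover, in every level-$\ell$ block at $z$, the means played by leaf $i$ average at least $f_i(z)-\epsilon_\ell$.

**Initialization.** Set
$$x=\rho hk^hT,\qquad \delta=\frac{MD}{\rho T},\qquad p=x^{-4h-5},\qquad q=x^{-2}.$$
Let $B=x^2$ if $M\ge x^{4h+2}$, and $B=1$ otherwise. Split the groups into $B$ *batches* so that at most $\delta$ leaves touch two groups of one batch. (Appendix A.1 shows that this is possible.) Let $L'$ consist of all other leaves, and put $L_j'=L_j\cap L'$.

Before playing, go through the stages $(t,b)\in[T]\times[B+1]$ in lexicographic order. At each stage, every group $j$ not yet recruited is treated independently. For each $a\in\Sigma_j$, it is recruited with *label* $\xi_j=a$ with probability $p$ if $b\le B$, and with probability $q$ if $b=B+1$. These outcomes are mutually exclusive. Let $\Gamma_{t,b}$ be the set recruited at stage $(t,b)$. The groups in $\Gamma_t=\bigcup_{b\le B}\Gamma_{t,b}$ are *probes*, and those in $J_t=\Gamma_{t,B+1}$ are *judges*.

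**Treatment Assignment.** Let $r=\lceil\log_4(T/k^m)\rceil$. The policy runs epochs $t=1,2,\dots$ until $T$ rounds have passed. Epoch $t$ has four steps.

1. Form the plan $z^t\in\prod_j\Sigma_j$ defined below.
2. Independently draw $\ell_t\in[r]$ with $\mathbb P(\ell_t>\ell)=2^{-\ell}$ for $0\le\ell<r$.
3. Play a block of level $\ell_t$ in which the probes of all epochs receive their labels and the other groups follow $z^t$.
4. Play a second such block, in which the judges of all epochs also receive their labels.

**The Plan.** With $\max\emptyset=0$, let
$$\lambda_t(j,a)=\max\{\ell_s:s<t,\ z_j^s=a\},\qquad \bar\lambda_t=\max_{s<t}\ell_s .$$
Each subset $\sigma\subseteq\Gamma_t$ is a guess as to which probes carry the right label. It defines a candidate $z^\sigma$ as follows. For $j$ in batch $b$, the coordinate $z^\sigma_j$ maximizes
$$\hat\phi_j^\sigma(a)=\sum_{i\in L_j':\ S_i\setminus\{j\}\subseteq\sigma\cap\Gamma_{t,b}}p^{1-|S_i|}\,g_i^{\lambda_t(j,a)}\big(a,\xi_{S_i\setminus\{j\}}\big).\tag{1}$$
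Candidates are scored by
$$\hat U(z)=\sum_{i\in L':\ S_i\subseteq J_t,\ z_{S_i}=\xi_{S_i}}q^{-|S_i|}u_i(z),\qquad u_i(z)=g_i^{\bar\lambda_t}(z)+\sum_{j\in S_i}\epsilon_{\lambda_t(j,z_j)}.\tag{2}$$
The plan is $z^t=z^\sigma$ for the $\sigma$ that maximizes $\hat U(z^\sigma)$. Ties among values $a$ and among sets $\sigma$ are broken in a fixed order.

The learner needs the plan only on groups that are not probes, and it can compute these coordinates by induction on $t$. For such a group, every report in (1) is available from step 3 of an earlier epoch. The score (2) involves only the coordinates of judges, and reports available from step 4. The plan's coordinates on probes are used only in the analysis.

**Theorem 3.2 (Small-Overlap Regret Upper Bound).** Let $\mathcal G$ be an $h$-hub graph whose hubs are partitioned into groups of size at most $m\le h$ with
$$\theta\le(\rho hk^hT)^{-11h^2}.\tag{3}$$
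On every instance, Probe-and-Judge satisfies
$$\mathrm{Reg}_T\in O\Big(\sqrt{Tk^{m+1}}\,\big(h\log(NkT)\big)^{3/2}\Big).$$

For $T<k^{m+1}$ every policy satisfies this bound. We have not optimized the exponent in (3). The policy enumerates all guesses, and we make no claim about its running time.

## 4 Lower Bound

One might hope that the many leaves of a twin class would help, since their noise averages out. The next theorem shows that this gains at most a logarithmic factor.

**Theorem 4.1 (Biclique Regret Lower Bound).** Let $\mathcal G$ be any graph. Let $P_1,Q_1,P_2,Q_2,\dots$ be pairwise disjoint nonempty node sets such that every node of $P_j$ is adjacent to every node of $Q_j$. For all $T\ge1$ and $k\ge2$,
$$\mathrm{Reg}_T^*(\mathcal G)\in\Omega\bigg(\frac1{N\log^6(NkT)}\sum_j|Q_j|\min\Big\{T,\sqrt{Tk^{|P_j|+1}}\Big\}\bigg).$$
The hard instances have unit-variance Gaussian rewards.

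When all $|Q_j|=1$, this is the doubly-independent set bound of Jamshidi et al. (2025), up to the logarithm. The new feature is the linear growth in $|Q_j|$, although the units of $Q_j$ all share the neighbors $P_j$. The cause is that the value of a configuration is a sum of maxima, and a maximum can be hidden almost perfectly.

**Lemma 4.2.** There is a constant $c>0$ such that, for all integers $k,s\ge2$ and $\tau\ge1$, there are $\eta\in[cs^{-2}\min\{1,\sqrt{k/\tau}\},\,1]$ and distributions $\nu_0,\nu_1$ on $[0,\eta]^k$ with two properties.

1. $\mathbb E_{\nu_1}\max_a\mu_a-\mathbb E_{\nu_0}\max_a\mu_a\ge\eta s^{-5/2}$.
2. Let a procedure make at most $\tau$ adaptive pulls of a unit-variance Gaussian bandit with mean vector $\mu$. The laws of its output under $\mu\sim\nu_0$ and $\mu\sim\nu_1$ are within $e^{-s}$ in total variation.

### 4.1 Graphs with Tight Bounds

**Corollary 4.3.** Suppose the twin classes of an $h$-hub graph have size at most $m\le h$ and satisfy (3). Suppose also that $\Omega(N)$ leaves are adjacent to a class of size $m$. Then
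$$\mathrm{Reg}^*_T(\mathcal G)\in\tilde\Theta\big(\min\{T,\sqrt{Tk^{m+1}}\}\big).$$

The upper bound is Theorem 3.2. For the lower bound, assign each such leaf to one adjacent class of size $m$ and apply Theorem 4.1.

For an explicit family, fix a prime $D>h$ and $m\in[h]$. Put $s_v=0$ for $v\le m$ and $s_v=v$ for $m<v\le h$. The bipartite graph $\mathcal G_m$ has hubs $[h]\times\mathbb F_D$ and leaves $\mathbb F_D^2$. Leaf $(\alpha,\beta)$ is adjacent to the hubs $(v,\alpha s_v+\beta)$ for $v\in[h]$.

Whatever $m$ is, leaves have degree $h$ and hubs have degree $D$. Each leaf is adjacent to one twin class of size $m$ and otherwise to singleton classes. Two classes share at most one leaf, so $\theta=1/D$ and $\rho=1$.

**Corollary 4.4.** Let $D$ be the least prime above $(hk^hT)^{11h^2}$. The graphs $\mathcal G_1,\dots,\mathcal G_h$ have the same degree sequence, and
$$\mathrm{Reg}_T^*(\mathcal G_m)\in\tilde\Theta\big(\min\{T,\sqrt{Tk^{m+1}}\}\big).$$
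The hidden factors are polynomial in $h$ and $\log(kT)$.

At $T=k^{h+1}$, for example, the regret is $\tilde\Theta(T)$ on $\mathcal G_h$ and $\tilde\Theta(T^{1/2+1/(h+1)})$ on $\mathcal G_1$. None of these graphs has adjacent twins.

**Remark 4.5.** Some polynomial condition on the overlap is necessary. For each $y\in\mathbb F_D$, add to $\mathcal G_1$ another $n\in[D]$ leaves adjacent to $(1,y),\dots,(h,y)$. For $h\ge2$ the hubs remain twin-free, and $\theta\asymp n/D$. For $T\ge k^{h+1}$, Theorem 4.1 gives regret $\tilde\Omega(\theta\sqrt{Tk^{h+1}})$. Hence the rate $k\sqrt T$ requires $\theta\in\tilde O(k^{-(h-1)/2})$ on these graphs.

## 5 Hubs of Moderate Degree

The next bound drops condition (3), at the cost of a worse power of $T$. Let $c_{ii'}$ be the number of hubs adjacent to both leaves $i$ and $i'$. Summing over ordered pairs, including $i=i'$, define
$$V=\sum_{i,i'\in L:\ c_{ii'}\ge1}k^{c_{ii'}},\qquad \Lambda=k\Big\lceil\frac{|C|\,V}{N^2}\Big\rceil .$$

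**Theorem 5.1 (Common-Neighbor Regret Upper Bound).** For every $h$-hub graph,
$$\mathrm{Reg}^*_T(\mathcal G)\le O\Big(\Lambda^{1/3}T^{2/3}\sqrt h\,\log^{3/2}(NkT)\Big)+\frac{T|C|}N .$$

On $\mathcal G_1$ we have $V\le D^2(k^h+hDk)$, $|C|=hD$ and $N\ge D^2$, which gives the following.

**Corollary 5.2.** For every prime $D>h$,
$$\mathrm{Reg}^*_T(\mathcal G_1)\le\tilde O\Big(\big(k^2+k^{h+1}/D\big)^{1/3}T^{2/3}\Big)+\frac{hT}D .$$

Thus the regret per round is small once $D\gg h$ and $T$ exceeds $\tilde O(k^2+k^{h+1}/D)$. On $\mathcal G_h$, which has the same degrees, Theorem 4.1 keeps it at $\tilde\Omega(1)$ until $T=k^{h+1}$.

## 6 Conclusion

At horizons too short to explore the neighborhoods of hubs, the degrees do not determine the minimax regret. When the hubs' twin classes overlap little, the exponent of $k$ is set by the class size. Two cases remain open. For overlaps between (3) and the threshold of Remark 4.5, our bounds need not match. Our upper bounds also use the independence of the leaves, and we do not know which edges among leaves they can tolerate.

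## A Omitted Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 3.1.** The reward supplies define at most $8Nk^{h+1}T^3$ empirical means. One that is based on $n$ samples errs by more than $\sqrt{2\iota/n}$ with probability at most $2e^{-\iota}$. So none does, with probability at least $1-1/T$.

On this event, a treatment with mean $\mu$ and $n\ge0$ pulls has index in $[\mu,\ \mu+4\sqrt{\iota/(n+1)}]$. Every played index is therefore at least $f_i(z)$, and every played mean is at most $f_i(z)$. By Cauchy–Schwarz, their differences sum to at most $8\sqrt{k\iota4^\ell}$ over the block. Each difference is also at most $1$. The average difference is thus at most $\epsilon_\ell$, which gives both claims. ∎

From now on we fix reward supplies in this event. Its complement adds at most $1$ to the regret. The only remaining randomness is in the recruitment and the levels. The plan $z^t$ is a function of $\ell_1,\dots,\ell_{t-1}$ and of the stages up to $(t,B+1)$.

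Let $W=MD$, so that $|L|\le W$ and $\delta=hk^hW/x$. Let $\Gamma$ be the set of all recruited groups. We have $\mathbb E|\Gamma|\le MTk^h(Bp+q)\le2M/x$. We also have $|C|\le hM\le hW\theta$, because $\theta D\ge1$. Hence
$$hD\,\mathbb E|\Gamma|\le\delta,\qquad |C|\le\delta,\qquad T\delta\le\sum_j|L_j|\le hN.\tag{4}$$

The required batches exist. If $B=x^2$, a uniformly random split excludes at most $Wh^2/x^2\le\delta$ leaves in expectation. If $B=1$, at most $M^2\theta D\le Wx^{4h+2}\theta\le\delta$ leaves touch two groups.

Define
$$F(z)=\sum_{i\in L'}f_i(z),\qquad \beta_t(z)=\sum_j|L_j'|\,\epsilon_{\lambda_t(j,z_j)},$$
and let $z^*$ maximize $F$. In the next two lemmas the levels are fixed, and expectations are over the recruitment.

**Lemma A.1.** For each $t$ there are a guess $\sigma\subseteq\Gamma_t$ and a variable $X_t\ge0$ with $\mathbb EX_t\le4\delta$ such that
$$F(z^\sigma)+\beta_t(z^\sigma)\ge F(z^*)-X_t.$$

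*Proof.* Put $w^0=z^*$. For $b=1,\dots,B$, define
$$\sigma\cap\Gamma_{t,b}=\{j\in\Gamma_{t,b}:\xi_j=w_j^{b-1}\}.$$
By (1), this determines $z^\sigma$ on batch $b$. Let $w^b$ agree with $z^\sigma$ on that batch and with $w^{b-1}$ elsewhere. Then $w^B=z^\sigma$.

For $j$ in batch $b$, let
$$\phi_j(a)=\sum_{i\in L_j'}g_i^{\lambda_t(j,a)}\big(a,w^{b-1}_{S_i\setminus\{j\}}\big),\qquad e_j=\max_a|\hat\phi_j^\sigma(a)-\phi_j(a)|.$$
A leaf in $L'$ touches at most one group of batch $b$. Lemma 3.1 therefore gives
$$F(w^b)-F(w^{b-1})\ge\sum_{j\text{ in batch }b}\Big(\phi_j(z_j^\sigma)-|L_j'|\epsilon_{\lambda_t(j,z_j^\sigma)}-\phi_j(z_j^*)\Big).$$
Since $z_j^\sigma$ maximizes $\hat\phi^\sigma_j$, we have $\phi_j(z_j^\sigma)-\phi_j(z_j^*)\ge-2e_j$. Summing over $b$ gives the claimed inequality with $X_t=2\sum_je_j$.

To bound $e_j$, condition on the stages before $(t,b)$. This fixes $\lambda_t$ and $w^{b-1}$. Leaf $i$ contributes to (1) exactly when every $j'\in S_i\setminus\{j\}$ is recruited at stage $(t,b)$ with label $w^{b-1}_{j'}$. This has probability $p^{|S_i|-1}$, unless one of these groups was recruited earlier. So for every $a$, the bias of $\hat\phi^\sigma_j(a)$ is at most the number of leaves in $L_j$ that touch $\Gamma$. These numbers sum over $j$ to at most $hD|\Gamma|$.

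Each leaf's contribution lies in $[0,p^{-h}]$ and has mean at most $1$. Two contributions are uncorrelated unless the leaves share a group other than $j$, and there are at most $D\cdot h\theta D$ such ordered pairs. By (3),
$$\operatorname{Var}\hat\phi_j^\sigma(a)\le hD^2\theta p^{-h}\le hD^2x^{-2}.$$
The standard deviations, summed over all $j$ and $a$, total at most $Mk^h\cdot hD/x=\delta$. With (4), we get $\mathbb E\sum_je_j\le2\delta$. ∎

**Lemma A.2.** For each $t$, $\ \mathbb E[F(z^*)-F(z^t)]\le2\,\mathbb E\beta_t(z^t)+10\delta$.

*Proof.* If $B=1$, every leaf in $L'$ touches just one group. All candidates then coincide, and Lemma A.1 gives the claim. Assume now that $M\ge x^{4h+2}$.

Let $U=\sum_{i\in L'}u_i$. Since $\bar\lambda_t\ge\lambda_t(j,a)$ for all $j$ and $a$, Lemma 3.1 gives $F+\beta_t\le U\le F+2\beta_t$. Put $Y_t=\max_\sigma|\hat U(z^\sigma)-U(z^\sigma)|$. For the guess $\sigma$ of Lemma A.1,
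$$F(z^t)+2\beta_t(z^t)\ge U(z^t)\ge U(z^\sigma)-2Y_t\ge F(z^*)-X_t-2Y_t .$$
It remains to show that $\mathbb EY_t\le3\delta$.

Condition on the stages before $(t,B+1)$. This fixes the functions $u_i$ and all the candidates, of which there are at most $2^{|\Gamma_t|}$. As before, only leaves that touch an earlier recruit cause bias. Since $0\le u_i\le2h$, the bias of each $\hat U(z)$ is at most $2hD|\Gamma|$, whose expectation is at most $2\delta$.

The groups are recruited independently, and the outcome of one group changes $\hat U(z)$ by at most $\kappa=2hDq^{-h}$. By the bounded differences inequality, $\hat U(z)$ is sub-Gaussian about its mean with variance proxy $M\kappa^2/4$. The largest absolute deviation among the candidates thus has expectation at most $\kappa\sqrt{M(|\Gamma_t|+1)/2}$.

Finally, $\mathbb E|\Gamma_t|\le MBk^hp\le Mx^{-4h-2}$ and $1\le Mx^{-4h-2}$. By Jensen's inequality the expected deviation is at most $\kappa Mx^{-2h-1}=2hW/x\le\delta$. ∎

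**Proof of Theorem 3.2.** Put $Z=k^m$, so that $\sqrt{T/Z}\le2^r\le2\sqrt{T/Z}$. Complete the last epoch, which can only increase the regret. Let $n\le T$ be the number of epochs. The event $\{t\le n\}$ depends only on $\ell_1,\dots,\ell_{t-1}$.

Direct calculation gives $\mathbb E2^{\ell_t}=r+1$. It also shows that the mean epoch length $\bar\tau=2\,\mathbb E4^{\ell_t}$ lies in $[4\cdot2^r,\,6\cdot2^r]$. By Wald's identity,
$$\bar\tau\,\mathbb En\le T+2\cdot4^r\le5T,\qquad\text{so}\qquad \mathbb En\le2T2^{-r}.\tag{5}$$

The best total mean reward is at most $|C|+\delta+F(z^*)$. In epoch $t$, all but $D|\Gamma|$ leaves see the plan in both blocks. By Lemma 3.1, the total mean reward averaged over the epoch is at least $F(z^t)-D|\Gamma|-N\epsilon_{\ell_t}$. The level $\ell_t$ is independent of the recruitment and of earlier levels. Using Lemma A.2 and (4), we obtain
$$N\,\mathrm{Reg}_T\le13\delta\,\bar\tau\,\mathbb En+16N\sqrt{k\iota}\,(r+1)\,\mathbb En+2\bar\tau\,\mathbb E\sum_{t\le n}\beta_t(z^t).$$
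By (4) and (5), the first term is at most $65hN$ and the second is $O(Nr\sqrt{k\iota TZ})$.

For the third term, fix $j$, $a\in\Sigma_j$ and $\ell<r$. In each epoch with $z_j^t=a$ and $\lambda_t(j,a)=\ell$, the event $\ell_t>\ell$ has conditional probability $2^{-\ell}$. After it occurs, there is no further such epoch. So the expected number of these epochs is at most $2^\ell$, and
$$\mathbb E\sum_{t\le n}\epsilon_{\lambda_t(j,z_j^t)}\le8\sqrt{k\iota}\,\big(Zr+2^{-r}\mathbb En\big)\le8\sqrt{k\iota}\,Z(r+2).$$
Since $\sum_j|L_j'|\le hN$ and $\bar\tau\le12\sqrt{T/Z}$, the third term is $O(hNr\sqrt{k\iota TZ})$. The theorem follows because $r\in O(\log T)$ and $\iota\in O(h\log(NkT))$. ∎

### A.2 Proofs of Section 4

**Proof of Lemma 4.2.** Let $X+s\sim\mathrm{Bin}(2s,\frac12)$. The $2s$-th finite difference of a polynomial $P$ of degree below $2s$ vanishes, so $\mathbb E[(-1)^XP(X)]=0$. Thus each parity of $X$ has probability $\frac12$. Moreover, every polynomial in $X^2$ of degree below $s$ has the same expectation given either parity. We also have
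$$\mathbb P(X=0\mid X\text{ even})=2\tbinom{2s}s4^{-s}\ge s^{-1/2}.$$

*Case $k\ge s^2$.* Put $n_0=\lceil\tau/k\rceil$ and $\eta=1/(2e^2s\sqrt{n_0})$. Mark $s^2$ arms uniformly at random. Give mean $\eta$ to a uniformly random set of $X^2$ marked arms, and mean $0$ to all other arms. Condition on $X$ being even to get $\nu_0$, and on $X$ being odd to get $\nu_1$. The maximum is $\eta$ unless $X=0$, so the expected maxima differ by at least $\eta s^{-1/2}$.

Any $u$ given marked arms all have mean $\eta$ with probability $\mathbb E\binom{X^2}u/\binom{s^2}u$. For $u<s$ this is the same under both priors. By inclusion–exclusion, the means of any $s-1$ marked arms have the same joint law under both.

Deliver each arm's rewards in packets of $n_0$ samples. The procedure opens at most $\tau/n_0+k\le2k$ packets. The two possible laws of a packet have total variation distance $\pi\le\eta\sqrt{n_0}$, so they have a common component of weight $1-\pi$. We may therefore generate each opened packet by tossing a coin of bias $\pi$. On tails we sample the common component. On heads we *inspect* the arm, which reveals its mark and its mean, and we sample the appropriate remainder. The number of heads is at most a variable $H\sim\mathrm{Bin}(2k,\pi)$.

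The priors are exchangeable. So we may draw a list of $k$ (mark, mean) pairs from the prior, independently of the coins, and give its $u$-th entry to the $u$-th distinct arm inspected. Couple the two lists so that the marks agree and the first $s-1$ marked entries agree. The two runs then coincide unless at least $s$ of the first $\min\{H,k\}$ entries are marked. This has probability at most
$$\mathbb E\binom Hs\Big(\frac{s^2}k\Big)^s=\binom{2k}s\pi^s\Big(\frac{s^2}k\Big)^s\le(2e\pi s)^s\le e^{-s}.$$

*Case $k<s^2$.* Take the previous construction with $s^2$ arms and budget $s^2\tau$. Its parameter is $\eta=1/(2e^2s\sqrt\tau)\ge cs^{-2}\sqrt{k/\tau}$. Give arm 1 of the new bandit the mean $\eta X^2/s^2$, and give the other arms the mean $\eta/s^2$.

A pull of arm 1 is simulated by pulling all $s^2$ old arms, averaging, and adding independent $\mathcal N(0,1-s^{-2})$ noise. This proves the second property. The maximum is $\eta s^{-2}(X^2+\mathbf 1\{X=0\})$, and $\mathbb EX^2$ does not depend on the parity. Taking $\nu_1$ to be the even case proves the first property. ∎

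**Proof of Theorem 4.1.** Give mean zero to all units outside $\bigcup_jQ_j$. Let the reward of $i\in Q_j$ depend only on the treatments of $P_j\cup\{i\}$, and use independent priors for different $j$. The total regret is then the sum of the regrets on the pairs $(P_j,Q_j)$. A policy for one pair can simulate all the others, so it suffices to bound the Bayesian regret of a single pair $(P,Q)$.

Put $n=|Q|$, $Z=k^{|P|}$ and $s=\lceil\log(24NkT)\rceil$. Removing nodes from $P$ while $Z>kT$ does not change the claimed bound, so assume $Z\le kT$.

Suppose first that $n<8s^6$. Use only one unit of $Q$, which faces $K=kZ$ arms. Give a uniformly random arm the mean $\epsilon=\frac14\min\{1,\sqrt{K/T}\}$, and the others mean zero. By the usual application of Pinsker's inequality, that arm is pulled at most $T/K+\frac12T\epsilon\sqrt{T/K}\le\frac58T$ times in expectation. The regret is at least $\frac38T\epsilon$, which suffices.

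Now suppose that $n\ge8s^6$. Let $\tau=\lfloor3T/(2Z)\rfloor\le3T/4$, and apply Lemma 4.2 with budget $\max\{\tau,1\}$. Let $\gamma\ge\eta s^{-5/2}$ be the difference of the expected maxima. Draw $z^*\in[k]^P$ uniformly. Independently for each $i\in Q$ and $z\in[k]^P$, draw the $k$ means of unit $i$ at $z$ from $\nu_1$ if $z=z^*$, and from $\nu_0$ otherwise.

Let $\mathcal E$ be the event that $z^*$ is played at most $\tau$ times. In any run, fewer than $2Z/3$ configurations are played more than $\tau$ times. If $\nu_0$ were used everywhere, the run would be independent of $z^*$, so $\mathcal E$ would have probability at least $1/3$.

The event $\mathcal E$ can be decided by stopping just before the $(\tau+1)$-st play of $z^*$. Replace $\nu_0$ by $\nu_1$ at $z^*$ for one unit at a time. Lemma 4.2 applies to each replacement, so
$$\mathbb P(\mathcal E)\ge\tfrac13-ne^{-s}\ge\tfrac7{24}.$$

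The value of a configuration $z$ is a sum of $n$ independent maxima in $[0,\eta]$. By Hoeffding's inequality, all $Z$ values are within $n\gamma/4$ of their expectations given $z^*$, except with probability $2Ze^{-n/(8s^5)}\le\frac1{12}$.

So with probability at least $\frac5{24}$, the policy loses at least $n\gamma/2$ in each of at least $T/4$ rounds. Since $\gamma\in\Omega(s^{-9/2}\min\{1,\sqrt{kZ/T}\})$, the theorem follows. ∎

### A.3 Proofs of Section 5

The following is a weighted form of Janson's inequality, with his proof.

**Lemma A.3.** Let $X=\sum_\alpha X_\alpha$ with $X_\alpha=w_\alpha I_\alpha$. Here $w_\alpha\ge0$, and $I_\alpha$ is the product of a nonempty subset of a family of independent Bernoulli variables. Write $\alpha\sim\alpha'$ if the two subsets meet, and let $v\ge\sum_{\alpha\sim\alpha'}\mathbb E[X_\alpha X_{\alpha'}]$, summed over ordered pairs. Then $\mathbb Ee^{s(\mathbb EX-X)}\le e^{s^2v/2}$ for all $s\ge0$.

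*Proof.* Fix $\alpha$, and let $X'=\sum_{\alpha'\sim\alpha}X_{\alpha'}$. Then $X-X'$ is independent of $I_\alpha$. Given $I_\alpha=1$, both $X'$ and $X-X'$ are increasing in the remaining variables. By Harris's inequality,
$$\mathbb E[e^{-sX}\mid I_\alpha=1]\ge\mathbb E[e^{-sX'}\mid I_\alpha=1]\;\mathbb Ee^{-s(X-X')}\ge\big(1-s\,\mathbb E[X'\mid I_\alpha=1]\big)\,\mathbb Ee^{-sX}.$$
Multiplying by $\mathbb EX_\alpha$ and summing gives $-\frac d{ds}\log\mathbb Ee^{-sX}\ge\mathbb EX-sv$. Integrate from $0$ to $s$. ∎

**Proof of Theorem 5.1.** We may assume $T>\Lambda$. As before, fix reward supplies in the event of Lemma 3.1. Put
$$n=\Lambda/k,\qquad u=\big\lceil\tfrac13\log_2(T\sqrt k/n)\big\rceil,\qquad n_\ell=n4^{u-\ell}.$$
For each $\ell\in[u]$, draw $n_\ell$ independent uniform hub assignments $\xi^{\ell,1},\dots,\xi^{\ell,n_\ell}$. Hold each for a block of level $\ell$ and, if $\ell>1$, a block of level $\ell-1$. This takes at most $2un4^u\in O(u\Lambda^{1/3}T^{2/3})$ rounds. If that number exceeds $T$, the theorem is trivial.

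Define $y_i^\ell=g_i^{\ell-1}-g_i^\ell+\epsilon_\ell$, which lies in $[0,3\epsilon_\ell]$ by Lemma 3.1. The sum $Y(z)=\sum_{\ell,i}y_i^\ell(z)$ telescopes to a constant minus $\sum_{i\in L}g_i^u(z)$. An unbiased estimate that uses only observed reports is
$$\hat Y(z)=\sum_{\ell=1}^u\sum_{s=1}^{n_\ell}\sum_{i\in L}\frac{k^{d_i}}{n_\ell}\,y_i^\ell(z)\prod_{j\in N(i)\cap C}\mathbf 1\{\xi_j^{\ell,s}=z_j\}.$$
For each $z$, Lemma A.3 applies to $\hat Y(z)$ with
$$v=\sum_{\ell=1}^u\frac{9\epsilon_\ell^2V}{n_\ell}\le\frac{576\,k\iota uV}{n4^u}.$$
There are $k^{|C|}$ assignments, and $|C|V\le nN^2$. Hence
$$\mathbb E\max_z\big(Y(z)-\hat Y(z)\big)\le\sqrt{2v|C|\log k}\in O\big(N2^{-u}\sqrt{k\iota u\log k}\big).\tag{6}$$

Let $\hat z$ minimize $\hat Y$. By unbiasedness, $\mathbb E\hat Y(\hat z)\le\min_zY(z)$. So $\mathbb EY(\hat z)-\min_zY(z)$ is at most the bound in (6). Replacing $g_i^u$ by $f_i$ costs at most $N\epsilon_u$. The expected gap of $\hat z$ for the objective $\sum_{i\in L}f_i$ is therefore of the same order as (6).

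For the remaining rounds, play $\hat z$ in a single block of level $\lceil\log_4T\rceil$. By Lemma 3.1, each leaf loses a further $O(\sqrt{k\iota T})$. Charging each hub $T$, we obtain
$$\mathrm{Reg}_T\le O\Big(un4^u+T2^{-u}\sqrt{k\iota u\log k}+\sqrt{k\iota T}\Big)+\frac{T|C|}N .$$
By the choice of $u$, both $n4^u$ and $T2^{-u}\sqrt k$ are $O(\Lambda^{1/3}T^{2/3})$. So is $\sqrt{kT}$, because $k\le\Lambda<T$. ∎
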